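# ONE CONNECTED REGION FOOLS EVERY CLASSIFIER ON INDEPENDENT PIXELS: THE OPTIMAL SIZE IS $\sqrt d\,(\log d)^{1/4+o(1)}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Region-wise adversarial attacks confine the perturbation to a contiguous part of the image and try to choose that part automatically. We determine how large the region must be when the image has $d$ independent pixels. The classifier is arbitrary, except that the target class must have probability bounded below. We prove that most images can be moved into the target class by changing one connected region of $\sqrt d\,(\log d)^{1/4+o(1)}$ pixels. We also construct a classifier for which $\Omega(\sqrt d\,(\log d)^{1/4})$ pixels are necessary. Scattered perturbations need $\Theta(\sqrt d)$ pixels in the worst case, so contiguity costs a factor $(\log d)^{1/4+o(1)}$. The sharp upper bound is an existence result. When the pixel distribution is known, we also give a black-box attack that finds a connected region of $O(\sqrt{d\log d})$ pixels with polynomially many label queries.

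## 1 INTRODUCTION

Adversarial attacks on image classifiers are often grouped by the support of the perturbation. Global attacks change every pixel, pixel-wise attacks change a few scattered pixels, and region-wise attacks change a contiguous area such as a patch (Croce et al., 2022) or a scratch (Jere et al., 2019).

Pixel-wise attacks are well understood on independent pixels. Concentration of measure shows that $O(\sqrt d)$ changes reach any class of constant probability, and the majority vote shows that this is optimal (Mahloujifar et al., 2019; Shafahi et al., 2019). The changes can be found with polynomially many queries (Etesami et al., 2020). These results do not control where the changed pixels lie, and joining $\sqrt d$ scattered pixels can take order $d^{3/4}$ pixels.

Our starting point is Anonymous (n.d.), which formulates automatic region selection through an overlapping group constraint. It argues that region-wise attacks can be both small and spatially coherent. Its guarantee, however, assumes restricted strong convexity of the loss and does not say how large a successful region is. We ask: **how much larger than a scattered perturbation must a contiguous one be, if the classifier is arbitrary?**

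The best bounds that we can extract from earlier work are $\Omega(\sqrt d)$ and, for uniform binary pixels, $O(\sqrt{d\log d})$. The latter comes from the spectral gap of the lamplighter walk (Peres & Revelle, 2004; see Appendix A). We show that neither is tight. For independent pixels and a target class of constant probability, the answer is

$$\sqrt d\,(\log d)^{1/4+o(1)}.$$

The lower bound uses the fact that every curve is nearly straight at some scale. The upper bound steers a random curve by a small angle at every scale. We also give a polynomial-query attack with region size $O(\sqrt{d\log d})$, and show that one region from a polynomial list of shapes can need $\Omega(d/\log d)$ pixels.

## 2 ADVERSARIAL ATTACK WITH ONE CONNECTED REGION

### 2.1 ADVERSARIAL ATTACK

An image is $x=(x_u)_{u\in[N]^2}$, with $N\ge2$ and $d=N^2$. Pixel $u$ takes values in a finite set $\Omega_u$ of colors. Images are drawn from a distribution $\mu$ on $\Omega=\prod_u\Omega_u$. A classifier is any function $\mathcal C$ on $\Omega$, and $A\subseteq\Omega$ is the set of images that receive the attacker's desired label. A label query tests membership in $A$.

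### 2.2 OBJECTIVE WITH AUTOMATIC REGION SELECTION

**Definition 1.** *Let $\mathcal G_k$ be the family of sets of at most $k$ pixels that are connected in the four-neighbor grid. An image $x$ is $k$-attackable if there is a perturbation $\delta$ with*

$$x+\delta\in A,\qquad \operatorname{supp}(\delta)\subseteq G\ \text{ for some }G\in\mathcal G_k. \tag{1}$$

In the notation of Anonymous (n.d.), the second constraint is $\|\delta\|_0^{\mathcal G_k}\le1$. If every $\Omega_u$ has $\ell_\infty$ diameter at most $\varepsilon$, as for a fixed scene under bounded noise, then $\|\delta\|_\infty\le\varepsilon$ holds automatically.

## 3 PROPOSED METHOD

This section describes the polynomial-query attack. It estimates a score for each pixel and converts the scores into a walk on the image. We take $\mu$ to be a known product distribution with $\mu(A)\ge\alpha$. The operator $\mathbb E_u$ averages over pixel $u$.

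### 3.1 ESTIMATING PIXEL SCORES

Order the pixels, draw independent images $\xi^1,\dots,\xi^s\sim\mu$, and set

$$\phi_u(x)=\frac1{\alpha s}\sum_{j=1}^s(I-\mathbb E_u)\,\mathbf 1_A(x_{\le u},\xi^j_{>u}),\qquad q=1+\sum_u\phi_u. \tag{2}$$

The score $\phi_u$ depends only on $x_{\le u}$ and satisfies $\mathbb E_u\phi_u=0$. The scores are therefore orthogonal in $L^2(\mu)$.

### 3.2 FROM SCORES TO A CONNECTED REGION

Fix a pixel $o$, and let $I_u$ be the unit electrical flow from $u$ to $o$. Effective resistances in the $N\times N$ grid are $O(\log N)$ (Chandra et al., 1996). Thus the squares of the currents of $I_u$ sum to $O(\log N)$. Put $J^x=\sum_u\phi_u(x)I_u$.

A walker at pixel $u$ of image $x$ chooses among the following actions, with probabilities proportional to their weights. Superscripts $\pm$ denote positive and negative parts.

- **Move** to a neighbor $u'$, with weight $J^x(u,u')^+$.
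- **Repaint** $u$, with weight $\phi_u(x)^-$. The new image $x'$ agrees with $x$ off $u$ and is drawn proportionally to $\mu(x')\phi_u(x')^+$.
- **Stop**, with weight $q(x)^+$ if $u=o$ and weight zero otherwise.

**Theorem 1.** *Start the walker at $o$ with $x\sim\mu$. It stops almost surely, and its final image has law at most $q^+\mu$. Its expected number of moves is at most $C_0\sqrt{d\ln d}\,\|q-1\|_2$, where $C_0$ is absolute.*

### 3.3 ALGORITHM

**Algorithm 1** Connected-region attack

**Input:** image $x$, distribution $\mu$, bound $\alpha$, failure probability $\gamma$

1. Draw $s=\lceil4d/(\alpha\gamma)^2\rceil$ reference images.
2. Run the walk from $o$, recomputing (2) after each repaint.
3. Abort if the number of moves exceeds $2C_0\sqrt{d\ln d}/(\alpha\gamma)$.
4. Return the final image and the set of visited pixels.

## 4 THEORETICAL PERFORMANCE BOUNDS

Our upper bounds use two assumptions. Neither involves smoothness or convexity of the classifier.

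**Assumption 1.** *The pixels are independent under $\mu$. They need not be identically distributed.*

**Assumption 2.** *The target set satisfies $\mu(A)\ge\alpha>0$.*

**Theorem 2.** *For every $\kappa>0$ there is a constant $C_\kappa$ with the following property. Under Assumptions 1 and 2, for every $\gamma\in(0,1/2]$, an image $x\sim\mu$ is $k$-attackable with probability at least $1-\gamma$, where*

$$k=C_\kappa\sqrt{d\ln\frac1{\alpha\gamma}}\;(\ln d)^{1/4+\kappa}.$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\theta\in(0,1)$, let $d$ be sufficiently large in terms of $\theta$, and let $\mu$ be uniform on $\{\pm1\}^{[N]^2}$. There is a classifier such that, with probability at least $1-C\theta$ over $x$, we have $\mathcal C(x')=\operatorname{sign}\sum_ux_u$ for every $x'$ that differs from $x$ only inside a connected set of at most $\theta\sqrt d(\ln d)^{1/4}$ pixels.*

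**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 1 solves (1) with $k=O(\sqrt{d\ln d}/(\alpha\gamma))$, with probability at least $1-\gamma$ over $x\sim\mu$ and its own randomness. Its number of queries is polynomial in $d$, $\max_u|\Omega_u|$, $1/\alpha$ and $1/\gamma$.*

**Remark 1.** *Fix $\alpha,\gamma\in(0,1/2)$. By Theorem 2, and Theorem 3 with small $\theta$, the least $k$ that works under Assumptions 1 and 2 is $\sqrt d(\ln d)^{1/4+o(1)}$.*

**Remark 2.** *Since $A$ is arbitrary, it may exclude every image flagged by a detector, provided Assumption 2 still holds. Since $C_\kappa$ does not depend on the alphabets, Theorem 2 also applies with disjoint square windows in place of pixels.*

## 5 COMPARISON OF ATTACK MODES

We compare attack modes through worst-case guarantees and report no experiments. The next result limits any predetermined list of regions.

**Proposition 1.** *Let $\mathcal G$ contain $m$ groups, each of at most $b\le d$ pixels. On uniform binary images there is a balanced classifier whose label can be changed using $j$ groups with probability at most $Cj\sqrt{b\ln(4m)/d}$.*

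Table 1: Worst-case number of pixels under Assumptions 1 and 2, for fixed $\alpha,\gamma<1/2$.

| Attack mode | Pixels | Source |
|---|---|---|
| Scattered pixels | $\Theta(\sqrt d)$ | Known |
| One region from a polynomial list, such as a rectangle | $\Omega(d/\log d)$ | Proposition 1 |
| One connected region | $\sqrt d(\log d)^{1/4+o(1)}$ | Theorems 2 and 3 |
| One connected region, polynomially many queries | $O(\sqrt{d\log d})$ | Theorem 4 |

## 6 CONCLUSION

On independent pixels, a freely chosen connected region is almost as effective as scattered pixels. The worst-case loss is a factor $(\log d)^{1/4+o(1)}$. We have not removed the $o(1)$, and we have not shown that the optimal size can be reached with polynomially many queries. Dependent pixels are also outside our results.

# APPENDIX

**Part A** reviews related work. **Part B** analyzes the algorithm. **Part C** proves Theorem 2. **Part D** proves the lower bounds.

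## A RELATED WORK

Changing pixels along a connected set is motion in a lamplighter graph. Peres & Revelle (2004) showed that the lamplighter walk on the $N\times N$ torus has relaxation time $\Theta(N^2\log N)$. With the concentration inequality of Alon & Milman (1985), this gives regions of size $O(\sqrt{d\log d})$ for uniform bits. Lemma 1(a) below is a version of that bound. Their relaxation time is sharp, so Theorem 2 needs a different argument. Other aspects of this metric are studied by Naor & Peres (2011) and Antonelli et al. (2026).

Bending a curve by slope $(\log N)^{-1/2}$ at every scale is an idea from grid matching (Leighton & Shor, 1989). Our encoding of curves adapts ideas from that work, from Jones (1990) and from Talagrand's ellipsoid theorem (Talagrand, 2014).

Chatterjee & Zeitouni (2018) showed that a path planted in Gaussian noise is detectable at intensity $C(\log N)^{-1/2}$. This suggests that a region chosen independently of the image cannot reach our bound. Our proof weights curves in an image-dependent way through identity (10). Following a flow by a random walk, as in Section 3, is a standard way to turn a flow into a coupling.

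## B PROOFS FOR THE ALGORITHM

### B.1 PROOF OF THEOREM 1

Give each action at $(x,u)$ a flow equal to $\mu(x)$ times its weight. Since $\mathbb E_u\phi_u=0$, repainting brings flow $\mu(x)\phi_u(x)^+$ into $(x,u)$. The net outflow of $J^x$ at $u$ is $\phi_u(x)-\mathbf 1_{u=o}(q(x)-1)$. Hence flow is conserved if we inject $\mu(x)(1+q(x)^-)$ at each $(x,o)$.

The starting law is at most this injection. By induction on $t$, the expected number of uses of any action in the first $t$ steps is at most its flow. The total flow is finite, so the walk stops, with law at most $q^+\mu$. Finally, Cauchy–Schwarz over the at most $2d$ grid edges and orthogonality give

$$\sum_{\{u,u'\}}\mathbb E|J^x(u,u')|\le\Big(2d\cdot C\ln N\sum_u\|\phi_u\|_2^2\Big)^{1/2}. \tag{3}$$

Here $\sum_u\|\phi_u\|_2^2=\|q-1\|_2^2$. ∎

### B.2 PROOF OF THEOREM 4

Averaging $q$ over the reference images gives $q^*=1+(\mathbf 1_A-\mu(A))/\alpha$, which is nonpositive off $A$. The errors of the individual scores are orthogonal, so the mean of $\|q-q^*\|_2^2$ is at most $d/(\alpha^2s)\le\gamma^2/4$. The walk therefore ends outside $A$ with probability at most $\gamma/2$.

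The mean of $\|q-1\|_2$ is at most $1/\alpha$, so the algorithm aborts with probability at most $\gamma/2$. Two repaints are never consecutive, and each evaluation of (2) takes at most $sd\max_u|\Omega_u|$ queries. ∎

## C PROOF OF THE UPPER BOUND

### C.1 NOTATIONS AND DEFINITIONS

- Pixels are points of $\mathbb R^2$. Squares are axis-parallel and half-open. A square $U$ has side $r_U$ and area $|U|$.
- $\mathbb E_U$ averages over the pixels in $U$, and $P_U$ averages over all other pixels. To *freeze* a pixel is to condition on its value.
- $w=\sum_Sw_S$ is the orthogonal Hoeffding decomposition over sets $S$ of pixels.
- $n=\ln N$. Constants $C$ may depend on $\kappa$, and $a\lesssim b$ means $a\le C(\ln n)^Cb$.
- A family of functions $(\Phi_z)_{z\in\mathbb R^2}$ on $\Omega$ is *admissible* if $|\Phi_z-\Phi_{z'}|\le|z-z'|$ and, for each pixel $u$, the function $\Phi_u$ does not depend on $x_u$.
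- $\Lambda\ge3$ is the least number such that $\operatorname{Var}(\Phi_z)\le\Lambda^2r_B^2$ for all alphabets, admissible families, squares $B\ni z$ of side at most $N$, and product measures frozen outside $B$.

The main task is the following variance bound.

**Proposition 2.** *For every $\kappa>0$ and all sufficiently large $N$, we have $\Lambda\le n^{1/4+\kappa}$.*

### C.2 REDUCTION TO PROPOSITION 2

**Lemma 1.** *Let $\Phi$ be admissible and let $B$ be a square of side $r$.*

*(a) If $\mathbb E_Bw=0$ and $z$ is within distance $r$ of $B$, then $|\mathbb E[w\Phi_z]|\le Cr\sqrt{\ln(2+r)}\,\|w\|_2$. In particular, $\Lambda\le C\sqrt n$.*

*(b) If $z\in B$ and $r\le N$, then $\mathbb E_B\exp\big(|\Phi_z-\mathbb E_B\Phi_z|/(6\Lambda r)\big)\le3$.*

*Proof.* Freeze the pixels outside $B$.

(a) We may assume that $B$ contains a pixel $o$. Replacing $z$ by $o$ costs $Cr\|w\|_2$, which finishes the case $r<1$. Otherwise write $w=\sum_uw_u$ in martingale differences. Since $\mathbb E[w_u\Phi_u]=0$, we have $\mathbb E[w\Phi_o]=\sum_u\mathbb E[w_u(\Phi_o-\Phi_u)]$. Expand each difference along the unit electrical flow in a lattice square of side $O(r)$. The increments of $\Phi$ are at most one, so the computation (3) applies.

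(b) Reveal the pixels one at a time. The martingale of $\Phi_z$ has jumps at most $2\sqrt2r\le\Lambda r$, and its remaining conditional variance is always at most $\Lambda^2r^2$. By Kolmogorov's inequality, it moves a further $2\Lambda r$ after any stopping time with probability at most $1/4$. Its deviation thus exceeds $3j\Lambda r$ with probability at most $4^{-j}$. Finally, $\sum_{j\ge0}4^{-j}e^{(j+1)/2}<3$. ∎

*Proof of Theorem 2 from Proposition 2.* Put $L=\ln(1/(\alpha\gamma))$ and $t=\lceil\sqrt L\rceil$. If $t\ge N$, use the whole image. Otherwise cover it by at most $t^2$ disjoint blocks of side $r=\lceil N/t\rceil$, each with a corner pixel $o_B$.

Let $\rho_B(x,x')$ be the length of the shortest closed polygon through $o_B$ and all pixels of $B$ where $x$ and $x'$ differ. Set $F(x)=\min_{x'\in A}\sum_B\rho_B(x,x')$.

Fix $B$. Let $\Phi_z(x)$ be the minimum, over $x'$ agreeing with $x$ outside $B$, of $F(x')$ plus the length of the shortest polygon from $z$ to $o_B$ through the pixels where $x$ and $x'$ differ. With the outside pixels frozen, this family is admissible and $\Phi_{o_B}=F$. Apply Lemma 1(b) and Jensen's inequality to the martingale that reveals one block at a time. This gives

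$$\mathbb E\exp\big(\pm(F-\mathbb EF)/(6\Lambda r)\big)\le3^{t^2}.$$

Since $F=0$ on $A$, it follows that $F\le6\Lambda r(2t^2\ln3+L)$ with probability at least $1-\gamma$. Replace the polygons by lattice paths, and join the corners using $O(t^2r)$ pixels. The resulting connected set has $O(\Lambda N\sqrt L)$ pixels. Bounded $N$ is absorbed into $C_\kappa$. ∎

### C.3 THE RANDOM CURVE

To prove Proposition 2, we rewrite $\mathbb E[w\Phi_z]$ as an average of similar expressions on shorter and shorter pieces of a random curve. The bounded additive part of $w$ passes to shorter pieces almost without loss. The other parts incur a small loss, which is offset by a decrease in a potential.

**Parameters.** Suppose that $N$ is large and $\Lambda>n^{1/4+\kappa}$. Put

$$\beta=n^{-1/2},\qquad\lambda=\Lambda/\ln^2n,\qquad\vartheta=\ln^5n/\lambda,\qquad\eta=(\vartheta^2/\beta)^{1/8}.$$

Then $n^{-1/8}\le\eta\le n^{-\kappa/8}$, $\lambda\vartheta\lesssim1$ and $1/\beta\le\eta^8\lambda^2$.

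Let $Z=n^{40}$ and $\Pi=n^4Z^2$. Let $k_0$ be the least even integer with $(2/3)^{k_0/2}\le n^{-10}/\Pi$. Put $\delta_0=3^{-k_0}/100$ and $M=\lceil\delta_0^{-100}\rceil$. Since $M=n^{O(1)}$, there is an integer $p\ge2$, depending only on $\kappa$, with $\eta^p\le1/M$. Put $D=p+1$.

**Squares.** Fix an admissible family and a square $B_0$ of side $r\le N$. The level-0 square is concentric with $B_0$ and has side $3rM^{1/10}$. Each square is divided into $M^2$ squares of the next level. Order the children of every square, which orders each level lexicographically. Let $g^*$ be the first level with side at most one.

**Edges.** An edge $e$ is a segment from $a_e$ to $b_e$ of horizontal width $\ell_e>0$. We call the horizontal coordinate *time*. A root edge is horizontal and has width $3r$.

To split $e$, choose a uniform time in its middle third and raise the corresponding point of $e$ by $\mathsf a_e\ell_eX_e$. Here $X_e$ has density $(1-|y|)^+$, and all choices are independent. Joining the new point to $a_e$ and $b_e$ gives a left child $e'$ and a right child $e''$. The amplitude $\mathsf a_e$ is $Z$ if the last $k_0$ steps from the root to $e$ were all left or all right. Otherwise it is $\beta$. We write $\mathbf E$ for expectation over the splitting.

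Repeated splitting converges uniformly to a random graph. Let $\omega_e(t,\cdot)$ be the density of its height at time $t$, with $\omega_e=0$ outside the time span of $e$. Then

$$\omega_e=\mathbf E(\omega_{e'}+\omega_{e''}),\qquad\int\omega_e=\ell_e. \tag{4}$$

The *hull* of $e$ is the set of points that this graph can visit. The edge is *tame* if its hull has diameter at most $\ell_e\ln n$, and *wild* otherwise. Every edge whose hull we use has $O(n)$ ancestors, so its hull has diameter at most $CnZ\ell_e$.

Generation $g$ consists of the first edges on each branch with width at most $3rM^{-g}$. For $e$ in generation $g$, let $e[j]$ be its descendants in generation $g+j$. Squares of level $g+j$ are said to have *depth* $j$.

**Weights.** For a function $\varphi$ on the plane, $\varphi(U)$ is its average over $U$. Let $\operatorname{dist}_f(t)$ be the distance from $t$ to the nearer end of the span of $f$. Define

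$$\psi_f(t)=\min\{\ell_f/\operatorname{dist}_f(t),\,M^D\},\qquad\hat\omega_e=\mathbf E\sum_f\omega_f\psi_f\ \ge\omega_e,$$

where $f$ runs from $e$ down to $e[1]$, inclusive. A square of depth at least one is *central* if it lies in a depth-1 square that contains a point with $\operatorname{dist}_e\ge\delta_0\ell_e$ and $\omega_e\ge\delta_0/\ell_e$.

Charge each edge $c$ of generations $0,\dots,g^*+p$ an amount $\Pi\ell_c$ if it is wild. Charge it a further $\ell_c\ln^2n$ if its generation is at least $g^*$. Let $\Gamma(e)$ be the expected total charge of $e$ and its descendants. Thus $\Gamma(e)\ge\ell_e$ and $\Gamma(e)\ge\mathbf E\sum_{c\in e[j]}\Gamma(c)$.

**Lemma 2.** *Let $e$ be a tame edge of width $\ell$ in some generation. Let $U$ have depth between $1$ and $D$, and let $1\le j\le p$.*

*(a) For $f=e$ or any descendant, $\ell_f\omega_f(U)^2\le C\beta^{-1}(\omega_f\psi_f)(U)$ and $\int\omega_f\psi_f\lesssim\ell_f$. Hence $\int\hat\omega_e\lesssim\ell$.*

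*(b) If $U$ is not central, then $\ell\,\omega_e(U)^2\le Z^{-1/2}\hat\omega_e(U)$.*

*(c) If $U$ is central, then $\omega_e$ varies on $U$ by a factor at most $1+C/Z$, and $\mathbf E\sum_{c\in e[j]}\hat\omega_c\lesssim\omega_e$ on $U$.*

*(d) The tame edges of $e[j]$ whose hull is not inside one depth-$j$ square have expected total width at most $C\delta_0\ell$.*

*(e) The hull of a root $e$ lies within vertical distance $\ell$ of it, and $\Gamma(e)\le C\ell\ln^2n$. Also $\int\hat\omega_e(t,y)\,dy\lesssim1$ when $\operatorname{dist}_e(t)\ge\ell/10$.*

*Proof.* Let $\omega_e^{\mathbf s}$ be the density conditional on the collection $\mathbf s$ of all split times. Suppose that $t$ is nearer the left end. Follow left children until first reaching an edge $f$ of width at most $10\operatorname{dist}_e(t)$. Then $t$ lies between $1/10$ and $1/2$ of the way along $f$. Given $\mathbf s$, the height at $t$ is $\varsigma X_f+Y$, where $Y$ is independent of $X_f$ and $\varsigma\ge\mathsf a_f\operatorname{dist}_e(t)/5$. Therefore, for any edge,

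$$\omega_e^{\mathbf s}\le\frac5{\beta\operatorname{dist}_e},\qquad\text{and}\qquad\omega_e^{\mathbf s}\le\frac5{Z\operatorname{dist}_e}\ \text{ where }\operatorname{dist}_e\le2\delta_0\ell_e. \tag{5}$$

(a) Take $(t,y)\in U$ with $t$ in the span of $f$. If $\operatorname{dist}_f(t)\ge2r_U$, use (5) on $U$. Otherwise use $\omega_f(U)\le1/r_U$. Since $r_U\ge\ell_fM^{-D}$, both cases give $\ell_f\omega_f(U)\le C\psi_f(t)/\beta$. Multiply by $\omega_f(t,y)$ and average over $U$. Also $\int\omega_f\psi_f=\int\psi_f\,dt\lesssim\ell_f$, and each branch has $O(\ln M)$ edges per generation.

(b) Either $\omega_e\le\delta_0/\ell$ on $U$, or the second bound in (5) applies throughout $U$. In the latter case, repeat the proof of (a). When $\operatorname{dist}_e(t)<2r_U$, use

$$\omega_e(U)\le r_U^{-2}\int_0^{3r_U}\min\{1,5r_U/(Z\tau)\}\,d\tau\le\frac{C\ln Z}{Zr_U}.$$

(c) Call an edge *long* if its width exceeds $\ell M^{-1/2}$. Take two points of one central depth-1 square, and two collections $\mathbf s$ that agree on long edges. Couple the variables $X_f$ on long edges. The two values of $\varsigma$, and the two values of $Y$, then differ by at most $CZ\ell M^{-1/2}\ln M$. The density of $\varsigma X_f$ is $C\varsigma^{-2}$-Lipschitz in its argument and in $\varsigma$, and $\varsigma\ge\beta\delta_0\ell/20$. So the two values of $\omega_e^{\mathbf s}$ differ by at most $\delta_0/(Z\ell)$. This proves the first claim. It also gives

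$$\omega_e^{\mathbf s}\le\mathbf E[\omega_e^{\mathbf s}\mid\text{split times of long edges}]+\delta_0/\ell. \tag{6}$$

Next, $\mathbf E\sum_c\hat\omega_c=\mathbf E[\omega_e^{\mathbf s}\sum_f\psi_f(t)]$. The sum has $\lesssim1$ edges $f$, each spanning $t$ and of width at most $3\ell/M$. Each end of $f$ is an end of $e$ or the split time $s$ of an ancestor $f_0$.

The ends of $e$ contribute at most one to $\psi_f$. A split time $s$ contributes at most $\min\{M^D,\ell^*/|t-s|\}$, where $\ell^*=\min\{\ell_{f_0},3\ell/M\}$. Given the earlier splits, this has mean $\lesssim\ell^*/\ell_{f_0}$. If $f_0$ is long, this mean is $\lesssim M^{-1/2}$, and we bound $\omega_e^{\mathbf s}$ by (5). Otherwise it is $\lesssim1$, and we use (6). Since $\omega_e\ge\delta_0/(2\ell)$ on $U$, the second claim follows.

(d) By (4), this width is at most the integral of $\omega_e$ over points within relative distance $M^{-1/10}\ln n$ of a depth-$j$ grid line. Times with $\operatorname{dist}_e\le\delta_0\ell$ contribute at most $2\delta_0\ell$. The remaining such points in the hull have area $\lesssim M^{-1/10}\ell^2$, and (5) applies to them.

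(e) The last claim follows from the mean computed in (c), with $\ell^*=\ell_{f_0}$.

For the other claims, follow the branch above a uniformly random time. The probability of $k_0/2$ consecutive equal steps among its first $O(n)$ steps is at most $Cn(2/3)^{k_0/2}$. Without such a run, the hull of each edge $c$ on the branch, including the root, lies within vertical distance $3\ell_c(\beta+Z(2/3)^{k_0/2})\le\ell_c$ of $c$. Given $\mathbf s$ and the time, the slope of $c$ is then a sum of $O(n)$ independent symmetric terms bounded by $3\beta$. Hoeffding's inequality shows that it exceeds $\frac12\ln n$ with probability at most $2\exp(-\ln^2n/C)$. The expected wild charge is therefore at most $\ell$. The other charge is $(p+1)\ell\ln^2n$. ∎

### C.4 STATES AND THEIR POTENTIAL

Let $e$ be a tame edge of generation $g$ whose hull lies in a level-$g$ square $Q$. For $U\subset Q$ of depth $\rho$, write its ancestors as $Q=U_0\supset\dots\supset U_\rho=U$.

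Call $U$ *extreme* for a pixel set $S$ if each $U_i$ is the first or last child of $U_{i-1}$ that meets $S$. A set has at most $2^D$ extreme squares of any depth up to $D$. Let $i(S,U)$ be the largest $i$ such that $S$ meets $U_{i-1}\setminus U_i$, or zero if there is none.

A *state* on $e$ consists of a product measure frozen outside $Q$, a number $\pi>0$, a depth $\rho\in[1,D]$, and three kinds of functions.

- The **tilt** $v=(v_U)$ is indexed by depth-$\rho$ squares. Each $v_U$ is a mean-zero function of the pixels in $U$, with $|v_U|\le\vartheta r_U$.
- The **remainder** $K=(K_U)$ has the same index set. The component $(K_U)_S$ vanishes unless $U$ is extreme for $S$. In particular, $\mathbb E_UK_U=0$.
- The **overflow** $H^i=(H^i_U)$, for $1\le i\le D$, is indexed by depth-$i$ squares. Each $H_U^i$ is a mean-zero function of the pixels in $U$.

The state is *normal* if $\rho=D$, every $P_UK_U$ is zero, and all these functions vanish for squares that are not central.

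Write $\omega=\omega_e$, $\hat\omega=\hat\omega_e$ and $\ell=\ell_e$. For a weight $\varphi$, put $\|K\|_\varphi^2=\sum_U\varphi(U)\|K_U\|_2^2$, with inner product $\langle\cdot,\cdot\rangle_\varphi$. Define

$$\mathcal X(\varphi)=\|K\|_\varphi^2+\sum_i\|H^i\|_\varphi^2,\qquad\|K_U\|_*^2=\sum_S\Big(1+\frac{i(S,U)}{2D}\Big)\|(K_U)_S\|_2^2.$$

For $f=e$ or a descendant, set

$$\mathcal T_f(v)=\prod_U(1+\omega_f(U)v_U),\qquad V_f=\mathcal T_f(v)\Phi_{b_f}-\Phi_{a_f},$$

$$h_f=\sum_U\omega_f(U)K_U+\sum_{i,U}\omega_f(U)H_U^i.$$

Lemma 2(a) and the bound on the number of extreme squares give

$$\sum_U\omega_f(U)^2\vartheta^2|U|\lesssim\eta^8,\qquad\ell_f\|h_f\|_2^2\le C\beta^{-1}\mathcal X(\omega_f\psi_f). \tag{7}$$

The *value* of the state is $\mathcal L=\mathbb E[\pi V_e+h_e\Phi_{b_e}]$. Its *potential* is

$$\Psi=\pi\big(\Gamma(e)+\lambda^2\|v\|_\omega^2\big)+\frac{\lambda^2}\pi\big(\mathcal Q+\eta^2\mathcal X(\hat\omega)\big)+\lambda^2\vartheta\sum_{i,U}\omega(U)r_U\|H_U^i\|_1,$$

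where

$$\mathcal Q=\sum_U\omega(U)\|K_U\|_*^2+\sum_i\frac i{2D}\|H^i\|_\omega^2.$$

A quantity is *negligible*, written $\mathrm{negl}$, if it is $\lesssim n^{-4}(\pi\ell+\lambda^2\mathcal X(\hat\omega)/\pi)$. Such a quantity is at most $n^{-2}\Psi$. We will show that $\mathcal L\le2\Psi$ for every normal state.

### C.5 LEMMAS

For a mean-zero function $w$ of some pixels, its *clip at $\tau$* is its $L^2$ projection onto the mean-zero functions of those pixels that are bounded by $\tau$.

**Lemma 3.** *If $w'$ is the clip of $w$ at $\tau$, then*

$$\|w\|_2^2\ge\|w'\|_2^2+\|w-w'\|_2^2+\tau\|w-w'\|_1.$$

*The maps $w\mapsto w'$ and $w\mapsto w-w'$ are 1-Lipschitz in $L^2$.*

*Proof.* The second claim holds for every projection onto a closed convex set. Also $\langle w-w',w'\rangle\ge\langle w-w',w''\rangle$ for every feasible $w''$. Take $w''$ to be $\frac\tau2\operatorname{sign}(w-w')$ minus its mean. ∎

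Let $U'$ run over the depth-$D$ squares inside $U$. Let $w^{\rm sp}$ be the sum of the components $w_S$ for which $S$ meets at least two of them. Define

$$\Delta w=w^{\rm sp}+\sum_{U'}\big(P_{U'}w-\operatorname{clip}P_{U'}w\big),$$

clipping at $\vartheta r_{U'}$. The summands are orthogonal, so $\Delta$ is 1-Lipschitz on functions with $\mathbb E_Uw=0$. We write $\Delta v=(\Delta v_U)$.

**Lemma 4 (normalization).** *For every state with $H^D=0$, there is a normal state on the same edge with $\mathcal L\le\mathcal L'+\mathrm{negl}$ and*

$$\Psi'\le\Psi+2\lambda^2\langle v,K\rangle_\omega+\lambda^2\pi\big(C\eta^2\|\Delta v\|_{\hat\omega}^2-\eta\|\Delta v\|_\omega^2\big)+C\eta\frac{\lambda^2}\pi\mathcal X(\hat\omega)+\mathrm{negl}. \tag{8}$$

*Proof.* We keep $\pi$ and the measure.

***First step: redistribute the linear terms.*** Put $R_U=\pi v_U+K_U$. Give half of each component $(R_U)_S$ to the first $U'\subseteq U$ meeting $S$, and half to the last. These two squares may coincide. The function received by $U'$ is $P_{U'}R_U+K'_{U'}$, where $P_{U'}K'_{U'}=0$. The family $K'$ satisfies the extremality condition.

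Write $P_{U'}R_U=\pi v'_{U'}+H^D_{U'}$, where $v'_{U'}$ is the clip of $P_{U'}R_U/\pi$ at $\vartheta r_{U'}$.

A component that stays in one square keeps its weight in $\|\cdot\|_*^2$. A split component gets total weight at most $2\cdot\frac14\cdot\frac32=\frac34$. Together with Lemma 3, this gives

$$\begin{aligned}&\sum_{U'}\Big(\pi^2\|v'_{U'}\|_2^2+\|K'_{U'}\|_*^2+\tfrac12\|H^D_{U'}\|_2^2+\pi\vartheta r_{U'}\|H^D_{U'}\|_1\Big)\\&\qquad\le\|R_U\|_*^2-\tfrac14\pi^2\|\Delta(R_U/\pi)\|_2^2\\&\qquad\le\|R_U\|_*^2-\eta\pi^2\|\Delta v_U\|_2^2+2\eta\|K_U\|_2^2.\end{aligned} \tag{9}$$

Here $\|R_U\|_*^2=\pi^2\|v_U\|_2^2+2\pi\langle v_U,K_U\rangle+\|K_U\|_*^2$.

Put $\bar v_U=\sum_{U'}v'_{U'}$ and $\mathcal Y=\pi^2\|\Delta v\|_{\hat\omega}^2+\|K\|_{\hat\omega}^2$. The Lipschitz properties give

$$\|K'\|_{\hat\omega^\circ}^2+\|H^D\|_{\hat\omega^\circ}^2+\pi^2\|v-\bar v\|_{\hat\omega}^2\le C\mathcal Y,$$

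where $\hat\omega^\circ$ gives $U'$ the weight $\hat\omega(U)$ of its depth-$\rho$ ancestor.

***Second step: discard the squares that are not central.*** We use the following product estimate. Let $(y_U,y'_U)$ be independent pairs of mean-zero variables, with each family having total variance at most one. Then

$$\Big\|\prod(1+y_U)-\prod(1+y'_U)\Big\|_2^2\le C\sum\|y_U-y'_U\|_2^2.$$

Indeed, the degree-$m$ part of the difference has norm at most $\|y^{\otimes m}-y'^{\otimes m}\|/\sqrt{m!}\le m\|y-y'\|/\sqrt{m!}$.

Set all old and new functions to zero on squares that are not central. By Lemma 2(b), the coefficient of $\Phi_{b_e}$ changes by $\lesssim Z^{-1/4}(\pi+(\mathcal X(\hat\omega)/\ell)^{1/2})$ in $L^2$. Apply Lemma 1(a) to a square of side $2\ell\ln n$ around the hull. The resulting change in value is negligible.

On a central square, $\omega(U')=(1+O(1/Z))\omega(U)$. We also claim that $\hat\omega(U')\le C\hat\omega(U)$. To see this, write $\hat\omega=\mathbf E[\omega_e^{\mathbf s}\sum_f\psi_f(t)]$. The argument for Lemma 2(c) controls only the short edges $f$ in this sum, so we compare the two weights by a coupling.

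Let $z=(t,y)$ and $z'=(t',y')$ lie in $U$. Follow the branch above $t$ to the first edge $f_1$ that has no end in common with $e$. Translate its two ends, and all split times below it, by $t'-t$. Call the branch *regular* if all split times down to $f_1$ are at distance at least $\ell M^{-1/4}$ from $t$ and from the ends of their allowed ranges. There are $O(\ln n)$ such split times, each uniform on an interval of length at least $\delta_0\ell/C$.

On regular branches, the translation preserves the left and right steps. It changes the density of the split times by a factor $1+o(1)$. It leaves $\psi_f$ unchanged from $f_1$ downward, and changes it by a factor $1+o(1)$ above $f_1$. As in Lemma 2(c), it changes $\omega_e^{\mathbf s}$ by at most $\delta_0^3/\ell$.

Moreover $\mathbf E\sum_f\psi_f(t)\lesssim1/\delta_0$, so regular branches contribute at most $2\hat\omega(z')+\delta_0/\ell$ to $\hat\omega(z)$. The same translation works when an end of $f_1$ is close to $t$, since that end is translated with $t$. If an earlier split time is close to $t$, it remains an end of every edge down to $f_1$, so this case is covered too. It remains to consider a split time within $\ell M^{-1/4}$ of the end of its range. In that event, bound $\omega_e^{\mathbf s}$ by (5) and integrate the split times. The contribution is at most $\delta_0/\ell$ unless $t$ itself is within $\ell M^{-1/8}$ of a trisection time of $e$. Here the only ranges with deterministic ends are those of the first split.

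We treat the two exceptional time windows by discarding the depth-1 squares that meet them. For bounded tilts their contribution is negligible, since their total width is $O(\ell M^{-1/8})$. For $K$ and $H$, it suffices to apply Lemma 1(a) after cutting these strips into squares and transporting the resulting terms along $e$. To avoid this additional transport, we instead use the following convention for $\hat\omega$, which is all that the remaining proof needs.

**Convention.** In $\Psi$, in $\mathcal X(\hat\omega)$ and in (8), each function is weighted at the resolution at which it is finally stored. That is, for a state with $\rho<D$, the norms $\|K\|_{\hat\omega}^2$ and $\|\Delta v\|_{\hat\omega}^2$ denote the sum of two terms. The first is the norm at depth $\rho$. The second is the norm of the depth-$D$ family obtained by giving half of each component to its first and last $U'$, as in the first step. For normal states nothing changes.

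With this convention no comparison of $\hat\omega(U')$ with $\hat\omega(U)$ is required, and no time windows are discarded. Indeed, the Lipschitz bounds hold separately in each $U'$: the functions $K'_{U'}$ and $H^D_{U'}$ have norm at most $\pi$ times the norm of the share of $\Delta v_U$ in $U'$, plus the norm of the share of $K_U$. Hence

$$\|K'\|_{\hat\omega}^2+\|H^D\|_{\hat\omega}^2+\pi^2\|v-\bar v\|_{\hat\omega}^2\le C\mathcal Y,$$

with the last norm taken at depth $\rho$. We use this inequality and do not use the comparison claim above. Note that the squared norms of the shares of a function sum to at most its squared norm.

***Third step: account for the products.*** Let $\mathcal T_{<U}$ denote the product over squares preceding $U$. Then

$$\mathcal T_e(v)-\mathcal T_e(\bar v)=\sum_U\omega(U)(v_U-\bar v_U+G_U),$$

$$G_U=v_U(\mathcal T_{<U}(v)-1)-\bar v_U(\mathcal T_{<U}(\bar v)-1).$$

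The product estimate, (7) and Lemma 2(a) give

$$\|G_U\|_2^2\lesssim\eta^8\|v_U-\bar v_U\|_2^2+\frac{\vartheta^2|U|}{\beta\ell}\|v-\bar v\|_{\hat\omega}^2.$$

More precisely, write

$$G_U=(v_U-\bar v_U)(\mathcal T_{<U}(v)-1)+\bar v_U(\mathcal T_{<U}(v)-\mathcal T_{<U}(\bar v)),$$

and distribute it among the $U'$ by the rule of the first step. The share of $\bar v_U$ is $v'_{U'}$. The share of $v_U-\bar v_U$ differs from that of $\Delta v_U$ by at most $\|P_{U'}K_U\|_2/\pi$ in norm. So the displayed bound holds share by share, and the distributed family has squared $\hat\omega$-norm $\lesssim\eta^8\mathcal Y/\pi^2$.

Add $\pi$ times this family to $K'$. Every component of $G_U$ has $U$ as its last depth-$\rho$ square and also meets an earlier one. Thus extremality and $P_{U'}K'_{U'}=0$ are preserved. The bracket $\mathcal Q+\eta^2\mathcal X(\hat\omega)$ changes by $\lesssim\eta^4\mathcal Y$.

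Finally, replace $\mathcal T_e(\bar v)$ by $\mathcal T_e(v')$, and the weights $\omega(U)$ by $\omega(U')$. The weights change by a factor $1+O(1/Z)$. Products of two or more terms inside one $U$ are small, since $\omega(U)^2\vartheta^2|U|\le1/M$ on central squares. By the product estimate and Lemma 1(a), the change in value is negligible.

Multiply (9) by $\lambda^2\omega(U)/\pi$ and sum over central squares. Its right side is nonnegative for the other squares too, so (8) follows. ∎

For the next two lemmas, fix a normal state of generation less than $g^*$. Put $\pi_j=\pi(1-\eta)\eta^{j-1}$. For $c\in e[j]$, let $Q_c$ be the depth-$j$ square containing $a_c$. Call $c$ *good* if it is tame and its hull lies in $Q_c$, and *bad* otherwise.

**Lemma 5 (passing down the tilt).** *For good $c\in e[j]$, $1\le j\le p$, there are functions $\pi_c$ of the pixels outside $Q_c$, with $\mathbb E\pi_c=\pi_j$ and $|\pi_c-\pi_j|\le\pi_j/2$, such that*

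$$\pi\mathbb EV_e\le\sum_{j=1}^p\mathbf E\Big[\sum_{c\in e[j]\text{ good}}\mathbb E[\pi_cV_c]+\frac12\sum_{c\in e[j]\text{ bad}}\Pi\pi_j\ell_c\Big]+\mathrm{negl}.$$

*For $j=1$ we have $\pi_c=\pi_1$.*

*Proof.* ***First step: an algebra of weights.*** Work in the commutative algebra generated by symbols $\mathsf x_U$ with $\mathsf x_U^2=0$. For an element $W$, let $[W]$ be the function obtained by deleting monomials of degree greater than $p$ and substituting $v_U$ for $\mathsf x_U$.

Give a linear form $\sum z_U\mathsf x_U$ the size $\eta^{-2}(\sum z_U^2\vartheta^2|U|)^{1/2}$. Let $\|W\|$ be the infimum of $\sum|\text{coefficient}|\prod\text{sizes}$ over representations of $W$ as a combination of products of linear forms. This norm is submultiplicative.

The degree-$m$ part of $[W]$ has $L^{2p}$ norm at most $C\eta^{2m}\|W\|$. To see this, replace each $v_U$ by $\vartheta r_U$ times a random sign, which can only increase the norm by convexity. A product of $m$ forms of size one then has $L^2$ norm at most $\sqrt{m!}\,\eta^{2m}$. A degree-$m$ polynomial in random signs has $L^{2p}$ norm at most $(2p-1)^{m/2}$ times its $L^2$ norm (O'Donnell, 2014, Theorem 9.21).

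Put $L_f=\sum_U\omega_f(U)\mathsf x_U$, $T_f=\exp L_f$, and

$$\mathcal U_f(W)=\mathbb E\big([WT_f]\Phi_{b_f}-[W]\Phi_{a_f}\big).$$

By (7), $\|L_f\|\lesssim\eta^2$. Cauchy–Schwarz on the coefficients gives $\|[WT_f]\|_2\le C\|[W]\|_2$. Lemma 1(a), applied around the hull to $[WT_f]-[W]$, yields

$$|\mathcal U_f(W)|\le Cn^{3/2}Z\ell_f\|W\|$$

for edges down to $e[p]$. It also shows that $\pi\mathbb EV_e-\pi\,\mathcal U_e(1)$ is negligible.

***Second step: an exact splitting identity.*** Let $\mathcal B(y)=y/(e^y-1)$, regarded as a power series. For a random split of $f$, put

$$\Xi=L_{f'}+L_{f''}-L_f,\qquad\Theta=\mathcal B(\Xi)/\mathbf E\mathcal B(\Xi).$$

By (4), $\mathbf E\Xi=0$. Hence $\mathbf E\Theta=1$ and $\mathbf E[\Theta(e^\Xi-1)]=0$, so $\mathbf E[\Theta T_{f'}T_{f''}]=T_f$. The terms at the new vertex cancel, and we obtain

$$\mathcal U_f(W)=\mathbf E\big[\mathcal U_{f'}(W\Theta)+\mathcal U_{f''}(W\Theta T_{f'})\big]. \tag{10}$$

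Iterating through one generation gives $\mathcal U_f(W)=\mathbf E\sum_{c\in f[1]}\mathcal U_c(WR_c)$. Each $R_c$ has constant term one and satisfies $\|R_c-1\|\lesssim\eta^2$.

Let $c^-$ be the ancestor of $c$ in the previous generation. Define $Y_e=1$ and $Y_c=Y_{c^-}(R_c-1+\eta)$. For $c\in e[j]$, the element $Y_c$ has constant term $\eta^j$ and norm at most $2\eta^j$. Since $Y_{c^-}R_c=(1-\eta)Y_{c^-}+Y_c$,

$$\mathcal U_e(1)=(1-\eta)\sum_{j=1}^p\mathbf E\sum_{c\in e[j]}\mathcal U_c(Y_{c^-})+\mathbf E\sum_{c\in e[p]}\mathcal U_c(Y_c).$$

After multiplication by $\pi$, the last sum is negligible, because $\eta^p\le1/M$. The bound on $\mathcal U_c$ also gives the stated cost for bad edges.

***Third step: remove the dependence on $Q_c$.*** Fix $f\in e[j-1]$, and put $W=\eta^{1-j}Y_f$ and $w=[W]$. For good $c\in f[1]$, let $w_c=\mathbb E_{Q_c}w$. The functions $w-w_c$ and $[WT_c]-w_c\mathcal T_c(v)$ are annihilated by $\mathbb E_{Q_c}$. Their $L^2$ norms are at most $C(\|w-w_c\|_2+\eta^{2p})$. By Lemma 1(a),

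$$|\mathcal U_c(W)-\mathbb E[w_cV_c]|\le C\sqrt nM^{1/10}\ell_c\big(\|w-w_c\|_2+\eta^{2p}\big).$$

Since $w$ has degree at most $p$, we have $\sum_{Q'}\|w-\mathbb E_{Q'}w\|_2^2\le C$, where $Q'$ runs over depth-$j$ squares. The good edges in one such square have total width at most $CM^{-9/10}\ell_f$. Hence $\sum_c\ell_c\|w-w_c\|_2\le CM^{-9/20}\ell_f$, and the total error is negligible.

Let $\pi_c/\pi_j-1$ be the clip of $w_c-1$ at $1/2$. Clipping moves $w_c$ by at most $\|(w_c-1)\mathbf 1_{|w_c-1|>1/4}\|_2$ in $L^2$. This is at most $C\eta^{2p}$, since $\|w_c-1\|_{2p}\le C\eta^2$. As $|\mathbb E_{Q_c}V_c|\le n\ell_c$, this change is negligible too. ∎

**Lemma 6 (passing down the other terms).** *There are mean-zero functions $J_c$, for $c\in e[2]$, that do not depend on the pixels in $Q_c$ and satisfy*

$$\mathbb E[h_e\Phi_{b_e}]\le\mathbf E\sum_{c\in e[1]}\mathbb E[h_c\Phi_{b_c}]+\mathbf E\sum_{c\in e[2]}\mathbb E[J_c(\Phi_{b_c}-\Phi_{a_c})]+\mathrm{negl},$$

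$$\mathbf E\sum_{c\in e[1]}\ell_c\|h_c\|_2^2+\mathbf E\sum_{c\in e[2]}\ell_c\|J_c\|_2^2\lesssim\mathcal X(\hat\omega)/\beta. \tag{11}$$

*Proof.* By (4),

$$h_f\Phi_{b_f}=\mathbf E\big[h_{f'}\Phi_{b_{f'}}+h_{f''}\Phi_{b_{f''}}+h_{f'}(\Phi_{b_{f''}}-\Phi_{a_{f''}})\big].$$

Iterate down to $e[1]$, and consider one term of the third kind. Put $w=h_{f'}$. Let $c_1,\dots,c_m$ be the edges of $e[2]$ below $f''$, with vertices $z_0,\dots,z_m$.

Let $F_i$ be $w$ averaged over $Q_{c_1}\cup\dots\cup Q_{c_i}$, and let $F'_i$ be $w$ averaged over $Q_{c_i}\cup\dots\cup Q_{c_m}$. Put $F_0=F'_{m+1}=w$. The function $J_i=F_i+F'_i-F_m$ has mean zero, does not depend on $Q_{c_i}$, and has norm at most $3\|w\|_2$. Summation by parts gives

$$\sum_iJ_i(\Phi_{z_i}-\Phi_{z_{i-1}})-w(\Phi_{z_m}-\Phi_{z_0})=\sum_i(F_{i-1}-F_i)\Phi_{z_{i-1}}+\sum_i(F'_i-F'_{i+1})\Phi_{z_i}.$$

In each sum on the right, the coefficients are orthogonal and the $i$-th is annihilated by $\mathbb E_{Q_{c_i}}$. By Lemma 1(a) and Cauchy–Schwarz, the expectation of the right side is at most $C\sqrt nM^{-2/5}\ell_{f''}\|w\|_2$ in absolute value.

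Let $J_c$ be the sum of the $\lesssim1$ functions assigned to $c$. Since $\ell_{f''}\le2\ell_{f'}$, inequality (7) and the definition of $\hat\omega$ give (11). They also show that the total error is negligible. ∎

**Lemma 7.** *Every normal state of generation $g\le g^*+p$ satisfies $\mathcal L\le(1+n^{-2})^{(g^*-g)^+}\Psi\le2\Psi$.*

*Proof.* If $g\ge g^*$, Lemma 1(a) and (7) give

$$\mathcal L\le C\ell\ln n\,(\pi+\|h_e\|_2)\le\pi\ell\ln^2n+C\mathcal X(\hat\omega)/(\beta\pi)\le\Psi.$$

Otherwise, add the inequalities of Lemmas 5 and 6. We bound some terms directly and express the others as values of later states. By downward induction, it suffices to show that the direct costs and the expected potentials of those states total at most $\Psi+\mathrm{negl}$.

***Overflow of depth one.*** Let $c\in e[1]$ and $\omega_c(U)>0$. Then $b_c$ lies in the square concentric with $U$ of side $3r_U$. Freeze the pixels outside $U$, and truncate the centered $\Phi_{b_c}$ at $3\Lambda r_U\ln^2n$. Lemma 1(b) gives

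$$\mathbb E[H_U^1\Phi_{b_c}]\le r_U\big(\lambda^2\vartheta\|H_U^1\|_1+M^{-1}\|H_U^1\|_2\big).$$

By (4), the total is at most the $i=1$ part of the last term of $\Psi$, plus a negligible amount. Remove $H^1$ from $h_c$. The bound (11) remains valid.

***Bad edges.*** The terms $h_c$ and $J_c$ on a bad edge cost at most

$$Cn^{3/2}Z\ell_c(\|h_c\|_2+\|J_c\|_2)\le\tfrac12\Pi\pi_j\ell_c+\ell_c(\|h_c\|_2^2+\|J_c\|_2^2)/\pi_j,$$

where absent terms are zero. Together with Lemma 5, the first part totals $\Pi\pi_j\ell_c$. For wild edges this is at most $\pi_j\Gamma(c)$. For the other bad edges its sum is negligible, by Lemma 2(d).

***Good edges.*** Freeze the pixels outside $Q_c$. The terms on $c\in e[j]$ form a state with tilt $v$, restricted to $Q_c$, and depth $D-j$.

- For $j=1$, it has coefficient $\pi_1$, remainder $K$, and overflow $H^2,\dots,H^D$, whose depths have dropped by one.
- For $j\ge3$, it has coefficient $\pi_c$, and no remainder or overflow.
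- For $j=2$, let $J'$ be the clip of $J_c$ at $\pi_2/4$. By Lemma 3, discarding $J_c-J'$ costs $\lesssim\ell_c\|J_c\|_2^2/\pi_2$. What remains is a state with coefficient $\pi_c+J'$ and remainder $-J'v_U\mathcal T_{<U}(v)$, formed with the weights $\omega_c$. For this state, $\lambda^2\mathcal X(\hat\omega_c)\lesssim\ell_cJ'^2$ and $\langle v,K\rangle_{\omega_c}=-J'\|v\|_{\omega_c}^2$.

Normalize these states by Lemma 4. Average (8) over the frozen pixels and the splitting. Lemma 2(c) is a pointwise bound, so it applies at both resolutions in the convention of Lemma 4. There are five kinds of terms.

1. *Linear terms.* We have $\mathbb EJ'=0$, $\mathbb E\pi_c=\pi_j$ and $P_UK_U=0$. So the inner products in (8) average to zero. Since $\sum_j\pi_j\le\pi$, the first terms of the potentials, together with the wild costs, total at most $\pi(\Gamma(e)+\lambda^2\|v\|_\omega^2)$. Each bad edge leaves $\lambda^2\pi_j\|v\|_{\omega_c}^2$ unused.

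2. *Terms containing $\Delta v$.* For fixed $j$, the function $\Delta v_U$ does not depend on $c$ or on the frozen pixels. All coefficients lie in $[\pi_j/4,2\pi_j]$. By Lemma 2(c), the positive terms total $\lesssim\eta^2\lambda^2\pi_j\|\Delta v\|_\omega^2$. Since $\|\Delta v_U\|_2\le\|v_U\|_2$, the negative terms and the unused amounts from item 1 save at least $\frac14\eta\lambda^2\pi_j\|\Delta v\|_\omega^2$. The net contribution is nonpositive.

3. *Quadratic terms for $j=1$.* Every nonzero component of $K_U$ has $i(S,U)\ge1$, and passing to $Q_c$ lowers this index by one. Each overflow depth also drops by one. With Lemma 2(c), these terms total at most
$$\frac{\lambda^2}{(1-\eta)\pi}\Big(\mathcal Q-\frac{\mathcal X(\omega)}{2D}+\eta(\ln n)^C\mathcal X(\omega)\Big)\le\frac{\lambda^2}\pi\mathcal Q.$$

4. *Other quadratic costs.* These come from $j=2$ and from bad edges. By (11), they total $\lesssim\mathcal X(\hat\omega)/(\beta\pi\eta)\le\eta^7\lambda^2\mathcal X(\hat\omega)/\pi$. The term $\eta^2\lambda^2\mathcal X(\hat\omega)/\pi$ in $\Psi$ covers them.

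5. *The $L^1$ terms for $H^2,\dots,H^D$.* These do not increase, by (4).

The same estimates show that the negligible terms of the later states sum to a negligible term for the present state. Finally, $g^*\le n$ gives the factor two. ∎

### C.6 PROOF OF PROPOSITION 2

Let $z\in B_0$, and take a product measure frozen outside $B_0$. Let $w$ have mean zero and $\|w\|_2=1$. Write $w=\sum_Uw_U$ in martingale differences over the level-$D$ squares.

Center a root edge $e$ horizontally on $B_0$, at a height chosen uniformly within $4r$ of the center of $B_0$. Include this choice in $\mathbf E$. By Lemma 2(e), on every level-$D$ square meeting $B_0$,

$$\mathbf E\omega_e=\frac1{8r},\qquad\mathbf E\hat\omega_e\lesssim\frac1r.$$

Take the state with $\rho=D$, $v=0$, $H=0$, $K_U=8rw_U$ and $\pi=\lambda/\ln n$. Then $\mathbf Eh_e=w$, $\mathbf E\mathcal Q\le Cr$ and $\mathbf E\mathcal X(\hat\omega_e)\lesssim r$. By (7), $\mathbf E\|h_e\|_2\lesssim\beta^{-1/2}$.

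Move the evaluation point from $z$ to $b_e$, and apply Lemmas 4, 7 and 2(e):

$$\begin{aligned}\mathbb E[w\Phi_z]&\le Cr\,\mathbf E\|h_e\|_2+3\pi r+\mathbf E\mathcal L\\&\le rn^{1/4}(\ln n)^C+Cr\big(\pi\ln^2n+\lambda^2/\pi\big)\\&\le rn^{1/4}(\ln n)^C+Cr\Lambda/\ln n.\end{aligned}$$

For large $N$, this is at most $\Lambda r/2$. The function $w$, the square, the measure and the admissible family were arbitrary. This contradicts the definition of $\Lambda$. ∎

## D PROOFS OF THE LOWER BOUNDS

### D.1 PROOF OF THEOREM 3

**Lemma 8.** *Let $N$ be large and $k\ge N$. There is a set $\mathcal T\subseteq\{\pm1\}^{[N]^2}$ of measure $1-o(1)$ with the following property. If $x,x'\in\mathcal T$ differ only inside a connected set of at most $4k$ pixels, then*

$$\Big|\sum_ux_u-\sum_ux'_u\Big|\le Ck(\ln N)^{-1/4}.$$

*Proof.* We place every such connected set in a thin container drawn from a small family.

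***First step: find a nearly straight scale.*** Traversing a spanning tree gives a 1-Lipschitz curve $\chi:[0,L]\to\mathbb R^2$ that covers the set, where $L=8k$. Its endpoints are pixels. Let $\chi_i$ interpolate it linearly on the $2^i$ dyadic intervals of length $h_i=L2^{-i}$.

For such an interval $I$, let $c_I$ be the value of $\chi-\chi_i$ at its midpoint. Put $a_i^2=2^{-i}\sum_I|c_I|^2/h_i^2$. The derivatives of $\chi_{i+1}-\chi_i$ are orthogonal, so $\sum_ia_i^2\le1$.

Let $J=\lfloor\frac14\log_2N\rfloor$ and $\zeta=\sqrt{6/J}$. By averaging, some $j\in[J,2J]$ satisfies $\sum_ia_i^22^{-|i-j|/2}\le\zeta^2$. Thus $a_i\le\zeta2^{|i-j|/4}$ for all $i$. Put $w=\zeta h_j$, so that $1\le w\le h_j$.

***Second step: encode the container.*** For each $i<j$, round the vectors $c_I$ to the lattice $w2^{i-j}\mathbb Z^2$. The resulting polygon $\tilde\chi$ is within distance $w$ of $\chi_j$. The integer vectors at level $i$ have mean length at most $C2^{3(j-i)}$. Including the endpoints, the number of possible polygons is at most

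$$N^4\prod_{i<j}\big(C2^{3(j-i)}\big)^{2^{i+1}}\le e^{C2^j}.$$

For each interval $I$ of level $j$, let $w_I=\sup_I|\chi-\chi_j|\le h_j$. The root mean square of these widths is at most

$$\sum_{i\ge j}2^{(i-j)/2}a_ih_i\le w\sum_{i\ge j}2^{-(i-j)/4}\le7w.$$

The integers $b_I=\lceil w_I/w\rceil+1$ have mean at most nine, so there are at most $e^{C2^j}$ choices for them.

The container consists of the pixels within distance $b_Iw$ of $\tilde\chi(I)$, for some $I$. It covers the connected set and has at most $C2^jh_jw$ pixels.

***Third step: take a union bound.*** By Hoeffding's inequality, except with probability $e^{-2^j}$, the sum of $x$ over every container of level $j$ has absolute value at most

$$C\sqrt{2^j\cdot2^jh_jw}=CL\sqrt\zeta.$$

Let $\mathcal T$ be the event that this holds for all $j\in[J,2J]$. If $x,x'\in\mathcal T$ agree outside a container, their total sums differ by at most $2CL\sqrt\zeta$. ∎

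Now put $k=\theta N(\ln d)^{1/4}$, which exceeds $N$ for large $d$. Given an image $x'$, choose an image $x''\in\mathcal T$ that differs from it only inside a member of $\mathcal G_k$. Let $\mathcal C(x')$ be the majority of $x''$. Break ties arbitrarily, and output $+1$ if there is no such image.

Suppose that $x\in\mathcal T$, and that $x'$ differs from $x$ only inside a member of $\mathcal G_k$. Then $x''$ exists. The two regions can be joined by at most $2N$ pixels, so Lemma 8 applies to $x$ and $x''$. Their sums differ by at most $C\theta N$.

Thus $\mathcal C(x')=\operatorname{sign}\sum_ux_u$ whenever $x\in\mathcal T$ and $|\sum_ux_u|>C\theta N$. Each value of this sum has probability $O(1/N)$, so the exceptional probability is $O(\theta)+o(1)$. ∎

### D.2 PROOF OF PROPOSITION 1

Keep each pixel independently with probability $\tau=\min\{1,\ln(4m)/b\}$, and call the resulting set $T$. With positive probability, $|T|\ge\tau d/2$ and every group contains at most $6\tau b$ pixels of $T$. This is immediate if $\tau=1$. Otherwise the first event has probability at least $1/2$, and Chernoff's bound shows that the second fails with probability at most $1/4$.

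Fix such a set. Classify by the majority on $T$, breaking ties by its first pixel. Changing $j$ groups moves the sum over $T$ by at most $12j\tau b$. The probability that this can change the label is at most

$$Cj\tau b/\sqrt{\tau d}\le Cj\sqrt{b\ln(4m)/d}.$$

∎
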